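\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\N{\mathbb N}
\newcommand\Z{\mathbb Z}
\newcommand\R{\mathbb R}
\newcommand\cP{\mathcal P}
\newcommand\cT{\mathcal T}
\newcommand\cR{\mathcal R}
\newcommand\one{\mathbf 1}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{definition}
\newtheorem{myeg}{Example}

\title{Petri Nets with a Product Form for All Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weakly reversible Petri net of deficiency zero has, for all constant
firing rates, an invariant measure of the form $\prod_p u_p^{M_p}$. We prove
a converse, valid for any Petri net and any single initial marking. Such a
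measure exists for all rates if and only if the net is weakly reversible and
of deficiency zero after \emph{saturation}, an operation which adds
self-loops and preserves the marking graph. Otherwise, almost no rates give a
stationary distribution of this form. We deduce that a free-choice net,
bounded or not, has this product form for all rates if and only if its
marking graph is that of a Jackson network. This was previously known for
weakly reversible nets. Deciding the property is coNP-complete for
non-weighted, live and bounded free-choice nets.
\end{abstract}

\section*{Introduction}

The equilibrium of a Markovian network can seldom be written down. The main
exceptions are the ``product form'' networks, which have been sought in
parallel in queueing theory, in Petri net theory, and in chemistry. For Petri
nets, the work of Coleman, Henderson and Taylor~\cite{CHT} led to the
structural criterion of Haddad, Moreaux, Sereno and Silva~\cite{HMSS}.
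Mairesse and Nguyen~\cite{MN} identified this criterion with the hypothesis
of Feinberg's Deficiency Zero Theorem~\cite{Fe}, see also~\cite{Ke,ACK}: a
weakly reversible net of deficiency zero has a product form for all rates.
These nets are described in~\cite{BHJ} as the most general known class with
a structural product form.

\medskip

The central result of~\cite{MN} concerns free-choice nets. It states that a
\emph{weakly reversible} free-choice net has deficiency zero and behaves as a
Jackson network. It is often read as saying that Jackson networks are the only
product form free-choice nets, see for instance the introduction
of~\cite{HMN}. But weak reversibility is necessary only for solving the
traffic equations, and a net may have a product form without it. The result
says nothing about such nets.

\medskip

Which Petri nets, and in particular which free-choice nets, do have a product
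form for all rates?

\medskip

We answer both questions. Fix a net together with its initial marking. As
in~\cite[Definition 2.4]{HMN}, ask that for all constant rates there be an
invariant measure $\prod_p u_p^{M_p}$, where we take $u_p>0$. To
\emph{saturate} the net, replace the input bag of each transition by the
infimum of the reachable markings which enable it, and shift the output bag
by the same amount. We show that the net has a product form for all rates if
and only if its saturation is weakly reversible and has deficiency zero
(Theorem~\ref{th-constant}). No assumption of reversibility or boundedness is
made. This comes from a criterion for arbitrary marking-dependent rates and
measures $h(M)\prod_pu_p^{M_p}$, where $h$ does not depend on the rate
constants and an exponential growth bound holds (Theorem~\ref{th-main}). The
criterion also shows that the factorized shape usually postulated for the
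rates is essentially forced.

\medskip

We then turn to free-choice nets. Our main result there is that a free-choice
net has a product form for all rates if and only if its marking graph is that
of a Jackson network (Theorem~\ref{th-fc}). This removes weak reversibility
from the theorem of~\cite{MN}, and allows weights on the arcs. The class
obtained is strictly larger than the weakly reversible one, and recognizing it
among non-weighted live and bounded free-choice nets is coNP-complete
(Theorem~\ref{th-conp}). For the latter nets we also treat products
$\prod_pf_p(M_p)$ of arbitrary factors. If no place has a constant marking,
and if the same factors serve for all live initial markings with a strongly
connected marking graph, then a single choice of constant rates already forces
weak reversibility (Theorem~\ref{th-factors}).

\medskip

The closest earlier converse is due to Cappelletti and
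Wiuf~\cite[Theorem 5.1]{CW}. They assume mass-action rates, that all but
finitely many markings lie in irreducible components, and that one and the
same Poisson product is stationary on \emph{all} the components. They conclude
that the system is complex balanced, a property which holds for all rates only
for weakly reversible nets of deficiency zero (Horn~\cite{Ho}). Their proof
compares polynomials on a large set of markings, which a single marking graph
need not provide. Shifting both bags of a transition is the network
translation of Johnston~\cite{Jo}. Hong et al.~\cite{HK} and Hoessly, Wiuf
and Xia~\cite{HWX} combine it with a factorization of the rates to get
sufficient conditions, and the ``if'' part of Theorem~\ref{th-main} is
essentially theirs. The necessity statements of~\cite{HWX} start from a
complex balanced distribution; here complex balance has to be derived.
Finally, Pascual-Escudero and Hoessly~\cite{PH} give algebraic conditions for
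product forms with arbitrary factors in some conservative networks.

\section{Model}

Vectors are ordered coordinate-wise, and $\inf E$ is the coordinate-wise
infimum of a non-empty set $E\subset\N^{\cP}$. We write
$u^M=\prod_pu_p^{M_p}$ and $|M|=\sum_pM_p$. The unit vector with index $a$ is
$\one_a$.

\subsection{Petri nets}

\begin{mydef}[Petri net]
A \emph{Petri graph} consists of finite non-empty sets $\cP$ of places and
$\cT$ of transitions, and of an input bag $I(t)\in\N^{\cP}$ and an output bag
$O(t)\in\N^{\cP}$ for each $t\in\cT$. A \emph{Petri net} is a Petri graph with
an initial marking $M_0\in\N^{\cP}$.
\end{mydef}

The \emph{incidence matrix} $N$ has columns $N_t=O(t)-I(t)$. A marking $M$
\emph{enables} $t$ if $M\geq I(t)$, and firing $t$ then leads to $M+N_t$. Let
$\cR$ be the set of markings reachable from $M_0$, and set
\[
E_t=\{M\in\cR: M\geq I(t)\},\qquad E_t^+=E_t+N_t .
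\]
The \emph{marking graph} has node set $\cR$, and an arc labelled $t$ from $M$
to $M+N_t$ for each $M\in E_t$. The net is \emph{bounded} if $\cR$ is finite,
and \emph{live} if each $E_t$ can be reached from each marking of $\cR$.

Transitions with $N_t=0$ or $E_t=\emptyset$ have no effect on the marking. We
assume throughout that they have been deleted. Two transitions may have the
same bags.

\subsection{Deficiency and weak reversibility}

We need these notions for several graphs. Consider a directed multigraph whose
arcs are the transitions, the arc $t$ going from $i(t)$ to $o(t)$. Assume that
each node $c$ has a \emph{position} $y(c)\in\Z^{\cP}$ such that
$N_t=y(o(t))-y(i(t))$. Let $A$ be the matrix with columns
$\one_{o(t)}-\one_{i(t)}$. Its rank is the number of nodes minus the number of
connected components. We have $N=YA$, where $Y$ has columns $y(c)$, so that
$\ker A\subset\ker N$.

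\begin{mydef}[Deficiency, weak reversibility]
The \emph{deficiency} of the graph is $\rank A-\rank N\geq0$. The graph is
\emph{weakly reversible (WR)} if each arc lies on a directed circuit.
\end{mydef}

The deficiency is 0 iff $\ker N=\ker A$, that is, iff $N$ and $A$ have the
same row space. The graph is WR iff $\ker A$ contains a strictly positive
vector.

The \emph{reaction graph} of a net has the bags as nodes, with $i=I$, $o=O$
and $y$ the identity. The deficiency and weak reversibility of a net are those
of its reaction graph.

\begin{mylem}\label{le-wr}
In a WR net, the marking graph is strongly connected, and
$E_t^+=\{M\in\cR:M\geq O(t)\}$ for all $t$.
\end{mylem}

\begin{proof}
Let $M\in\cR$ with $M\geq O(t)$. A path of the reaction graph from $O(t)$ to
$I(t)$ can be fired from $M$, and it leads to $M-N_t\geq I(t)$. Hence
$M\in E_t^+$, and every firing can be undone.
\end{proof}

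\subsection{Saturation}

\begin{mydef}[Saturation]
The \emph{saturation} of a Petri net is the net with the same places,
transitions and initial marking, and with bags
\[
\bar I(t)=\inf E_t,\qquad \bar O(t)=\inf E_t^+=\bar I(t)+N_t .
\]
\end{mydef}

Since $\bar I(t)\geq I(t)$, we have $E_t=\{M\in\cR:M\geq\bar I(t)\}$. So
saturation adds self-loops which never prevent a firing. It preserves the
incidence matrix and the marking graph, but it may change the reaction graph.
It depends on $M_0$.

\subsection{Markovian Petri nets and product form}

A \emph{kinetics} is a family $\lambda$ of functions
$\lambda_t:E_t\to(0,\infty)$. Given a \emph{rate vector}
$\kappa\in(0,\infty)^{\cT}$, the marking process jumps from $M\in E_t$ to
$M+N_t$ at rate $\kappa_t\lambda_t(M)$. A measure $\pi$ on $\cR$ is
\emph{invariant} if, for all $M\in\cR$,
\begin{equation}\label{eq-balance}
\sum_{t:M\in E_t}\pi(M)\kappa_t\lambda_t(M)
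=\sum_{t:M\in E_t^+}\pi(M-N_t)\kappa_t\lambda_t(M-N_t).
\end{equation}
It has \emph{finite flow} if the left-hand side is summable over $M$.

\begin{mydef}[Product form]\label{de-pf}
Fix a kinetics $\lambda$ and a function $h:\cR\to(0,\infty)$. The rate vector
$\kappa$ \emph{has a product form} if $\pi(M)=h(M)u^M$ is invariant for some
$u\in(0,\infty)^{\cP}$.
\end{mydef}

Define $g_t:\Z^{\cP}\to[0,\infty)$ by $g_t=h\lambda_t$ on $E_t$ and $g_t=0$
elsewhere, and set $g_t^+(M)=g_t(M-N_t)$. The pair $(\lambda,h)$ is
\emph{admissible} if there is a constant $c\geq 1$ such that
$g_t(M)\leq c^{1+|M|}$ for all $t$ and $M$. This is automatic if the net is
bounded, or if at least one rate vector has a product form with finite flow.

\medskip

\textbf{Constant rates.} This term refers to the admissible pair
$\lambda_t\equiv1$, $h\equiv1$. Here every stationary distribution has finite
flow.

\medskip

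\textbf{Factorized rates.} In~\cite{MN}, one has
$\lambda_t(M)=\Psi(M-I(t))\Phi(M)$ and $h=1/\Phi$. This pair is admissible if
$\Psi$ grows at most exponentially, as is the case for mass-action rates.

\section{Product form results}

\subsection{The profile graph}

Let $g:\Z^{\cP}\to[0,\infty)$ have a non-empty support contained in
$\N^{\cP}$. Its \emph{profile} $[g]$ is $g$ divided by its value at the
lexicographically least point of its support. Proportional functions have the
same profile, and taking profiles commutes with translations.

\begin{mydef}[Profile graph]
The \emph{profile graph} of $(\lambda,h)$ has as nodes the functions $[g_t]$
and $[g_t^+]$, $t\in\cT$. The arc $t$ goes from $[g_t]$ to $[g_t^+]$. The
position of a node $f$ is $y(f)=\inf\supp f$.
\end{mydef}

The two ends of $t$ have positions $\bar I(t)$ and $\bar O(t)$. We denote the
node-arc incidence matrix of the profile graph by $A^*$.

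\begin{mythm}\label{th-main}
Consider a Petri net and an admissible pair $(\lambda,h)$. Every rate vector
has a product form if and only if the profile graph is WR and has
deficiency~0. When this fails, the rate vectors having a product form with
finite flow form a set of Lebesgue measure zero.
\end{mythm}

We prepare the proof with some notation. For $\beta\in\R^{\cP}$, let
$B(\beta)$ be the matrix, with rows indexed by $\Z^{\cP}$, whose column $t$ is
$g_t-e^{-\beta\cdot N_t}g_t^+$. By \eqref{eq-balance}, the measure
$h(M)e^{\beta\cdot M}$ is invariant iff $B(\beta)\kappa=0$. Set
\[
Z_t(\theta)=\sum_Mg_t(M)e^{\theta\cdot M},\qquad
D=\{\theta\in\R^{\cP}:Z_t(\theta)<\infty\text{ for all }t\}.
\]
The measure has finite flow iff $\beta\in D$. By admissibility, $D$ contains
the open convex set $\Omega=(-\infty,-\log c)^{\cP}$, on which the $Z_t$ are
smooth and strictly positive. Summing the rows of $B(\beta)$ against
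$e^{\theta\cdot M}$ gives, for all $\kappa\in\R^{\cT}$,
\begin{equation}\label{eq-laplace}
B(\beta)\kappa=0\ \Longrightarrow\ \forall\theta\in D,\quad
\sum_t\kappa_tZ_t(\theta)\bigl(e^{(\theta-\beta)\cdot N_t}-1\bigr)=0 .
\end{equation}
The proof goes through the following identity, in which the rate vector no
longer appears:
\begin{equation}\label{eq-key}
\forall\phi\in\ker N,\ \forall\alpha,\theta\in\Omega,\qquad
\sum_t\phi_t\frac{Z_t(\theta)}{Z_t(\alpha)}
\bigl(e^{(\theta-\alpha)\cdot N_t}-1\bigr)=0 .
\end{equation}
We derive it from the product form in Section~\ref{ss-flows}, and we show that
it implies deficiency zero in Section~\ref{ss-rigid}.

\subsection{From rates to flows}\label{ss-flows}

The idea is to prescribe the flow $\phi_t$ through each transition, and to
choose the rates accordingly. As in Horn and Jackson~\cite{HJ}, we use the
convexity of the exponential: the function $\psi(x)=e^x-1-x$ is convex and
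non-negative, and it vanishes only at $0$.

\begin{mylem}\label{le-positive}
If every rate vector has a product form, then $\ker N$ contains a strictly
positive vector.
\end{mylem}

\begin{proof}
For $S\subset\cT$, let $\cR_S$ be the set of markings reachable from $M_0$ by
transitions of $S$. Call $S$ \emph{good} if each $t\in S$ is enabled somewhere
in $\cR_S$, and $S$ is the support of a non-negative vector $\phi\in\ker N$.
The empty set is good. Take a maximal good set $S$, with its vector $\phi$,
and assume that $S\neq\cT$. Some transition outside $S$ is enabled in $\cR_S$,
since otherwise $\cR_S=\cR$ and these transitions would never be enabled.

Let $x\in\N^{\cT}$ count the transitions of any firing sequence from $M_0$ to
some $M\in\cR_S$. Let $x'$ do the same for a sequence from $M_0$ to $M$ which
uses only $S$. For large $k$, the vector $x-x'+k\phi\in\ker N$ is non-negative
with support $S\cup\supp x$. This set is good, so $\supp x\subset S$.
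Consequently, the arcs of the marking graph which end in $\cR_S$ are exactly
those which start in $\cR_S$ and have their label in $S$.

Let $Z_t^S$ be the sum defining $Z_t$, restricted to $\cR_S$. If
$B(\beta)\kappa=0$ for a rate vector $\kappa$, then summing only the rows
indexed by $\cR_S$ gives, for $\theta\in\Omega$,
\begin{equation}\label{eq-leak}
\sum_{t\in S}\kappa_tZ^S_t(\theta)\bigl(e^{(\theta-\beta)\cdot N_t}-1\bigr)
=\sum_{t\notin S}\kappa_tZ_t^S(\theta)>0 .
\end{equation}
Fix $\alpha\in\Omega$. Take $\kappa_t=\phi_t/Z_t^S(\alpha)$ for $t\in S$ and
$\kappa_t=\varepsilon$ otherwise, and let $\beta_\varepsilon$ satisfy
$B(\beta_\varepsilon)\kappa=0$. Since $N\phi=0$, equation \eqref{eq-leak} at
$\theta=\alpha$ reads
\[
\sum_{t\in S}\phi_t\,\psi\bigl((\alpha-\beta_\varepsilon)\cdot N_t\bigr)
=\varepsilon\sum_{t\notin S}Z_t^S(\alpha).
\]
So the orthogonal projection $w_\varepsilon$ of $\alpha-\beta_\varepsilon$ on
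the span of $\{N_t:t\in S\}$ tends to $0$ with $\varepsilon$. For small
$\varepsilon$, the point $\theta=\alpha-w_\varepsilon$ lies in $\Omega$, and
the left-hand side of \eqref{eq-leak} vanishes there. This is a contradiction.
\end{proof}

\begin{mylem}\label{le-all}
If every rate vector has a product form, then \eqref{eq-key} holds.
\end{mylem}

\begin{proof}
By Lemma~\ref{le-positive}, $\ker N$ is spanned by its strictly positive
vectors, so we may assume that $\phi$ is one of them. Take
$\kappa_t=\phi_t/Z_t(\alpha)$, and let $\beta$ satisfy $B(\beta)\kappa=0$.
Using $N\phi=0$, equation \eqref{eq-laplace} at $\theta=\alpha$ gives
$\sum_t\phi_t\psi((\alpha-\beta)\cdot N_t)=0$. Hence
$\beta\cdot N_t=\alpha\cdot N_t$ for all $t$, and \eqref{eq-laplace} becomes
\eqref{eq-key}.
\end{proof}

\begin{mylem}\label{le-generic}
Assume that the set of rate vectors having a product form with finite flow is
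not of measure zero. Then $\ker N$ contains a strictly positive vector, and
\eqref{eq-key} holds.
\end{mylem}

\begin{proof}
Let $\beta\in D$ and $\kappa\in\ker B(\beta)$. Apply \eqref{eq-laplace} at
$\theta=\beta-\varepsilon\one_p\in D$, divide by $\varepsilon$, and let
$\varepsilon\downarrow0$. By monotone convergence,
$\sum_t\kappa_tZ_t(\beta)N_{p,t}=0$. We thus have an injective linear map
\begin{equation}\label{eq-inj}
\ker B(\beta)\longrightarrow\ker N,\qquad
\kappa\longmapsto(\kappa_tZ_t(\beta))_t .
\end{equation}
This proves the first claim. It also shows that $\rank B\geq r$ on $D$, where
$r=\rank N$. If $\rank B=r$ on all of $\Omega$, then \eqref{eq-inj} is onto
for $\beta\in\Omega$, and \eqref{eq-key} follows from \eqref{eq-laplace}.

Assume on the contrary that some minor of $B$ of size $r+1$ is not identically
zero. The matrix $B(\beta)$ depends only on the orthogonal projection of
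$\beta$ on the column space $V$ of $N$, which has dimension $r$. Minors are
real analytic, so $\Sigma=\{\beta\in V:\rank B(\beta)=r\}$ has measure zero in
$V$.

Consider a minor of size $k\in\{r,r+1\}$. On the open subset of $V$ where it
does not vanish, Cramer's rule expresses any $\kappa\in\ker B(\beta)$ as a
smooth function of $\beta$ and of the vector $z$ of the $|\cT|-k$ coordinates
of $\kappa$ outside the minor. There are countably many minors. Each rate
vector having a product form with finite flow is the image of a point
$(\beta,z)$ under one of these maps, with either $k=r+1$, or $k=r$ and
$\beta\in\Sigma$. In the first case the domain has dimension $|\cT|-1$. In the
second, it has dimension $|\cT|$ and $(\beta,z)$ lies in a null subset. All
these images are null sets, which contradicts the hypothesis.
\end{proof}

\subsection{Deficiency zero is necessary}\label{ss-rigid}

The next proof uses the classical computation which shows that infinitesimal
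isometries of Euclidean space are affine.

\begin{myprop}\label{pr-rigid}
If \eqref{eq-key} holds, then the profile graph has deficiency 0.
\end{myprop}

\begin{proof}
The space $\ker N$ is spanned by its non-zero vectors of minimal support. Let
$\phi$ be such a vector, with entries of any sign. We have to show that
$A^*\phi=0$.

Set $F_t=\log Z_t$ on $\Omega$. In \eqref{eq-key}, take
$\theta=\alpha+\varepsilon\xi$. The coefficient of $\varepsilon^2$ gives, for
all $\xi\in\R^{\cP}$,
\[
\sum_t\phi_t\Bigl[(\xi\cdot\nabla F_t(\alpha))(\xi\cdot N_t)
+\tfrac12(\xi\cdot N_t)^2\Bigr]=0 .
\]
Consider the vector field $X=\sum_t\phi_tF_tN_t$ on $\Omega$. By polarization,
\[
S_{pq}:=\partial_pX_q+\partial_qX_p=-\sum_t\phi_tN_{p,t}N_{q,t}
\]
is constant for all places $p,q$. Hence, for all places $p,q,w$,
\[
2\,\partial_p\partial_qX_w=\partial_pS_{qw}+\partial_qS_{pw}-\partial_wS_{pq}=0 .
\]
In other words, the vector $(\phi_t\,\partial_p\partial_qF_t(\alpha))_t$
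belongs to $\ker N$. Its support is contained in that of $\phi$, so it is a
multiple of $\phi$ by minimality. Therefore the functions $F_t$,
$t\in\supp\phi$, have the same Hessian, and they differ by affine functions.

Fix $s\in\supp\phi$ and $\alpha\in\Omega$. For each $t\in\supp\phi$, we have
found $b_t\in\R^{\cP}$ such that, for all small $\eta$,
\begin{equation}\label{eq-mgf}
\frac{Z_t(\alpha+\eta)}{Z_t(\alpha)}
=e^{\eta\cdot b_t}\,\frac{Z_s(\alpha+\eta)}{Z_s(\alpha)} .
\end{equation}
The left-hand side is the moment generating function of the probability
measure $\nu_t(M)=g_t(M)e^{\alpha\cdot M}/Z_t(\alpha)$. So $\nu_t$ is the
translate of $\nu_s$ by $b_t$. It follows that $b_t\in\Z^{\cP}$, and that
\begin{equation}\label{eq-translates}
[g_t]=[g_s(\,\cdot-b_t)],\qquad [g_t^+]=[g_s(\,\cdot-b_t-N_t)] .
\end{equation}
Inserting \eqref{eq-mgf} in \eqref{eq-key}, we get
$\sum_{t\in\supp\phi}\phi_t(e^{\eta\cdot(b_t+N_t)}-e^{\eta\cdot b_t})=0$ for
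all small $\eta$. Distinct exponentials are linearly independent, so
\[
\sum_{t\in\supp\phi}\phi_t\,(\one_{b_t+N_t}-\one_{b_t})=0 .
\]
Replace each $\one_b$ by $\one_{[g_s(\cdot-b)]}$. By \eqref{eq-translates},
this gives $A^*\phi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
Assume that every rate vector has a product form, or that the hypothesis of
Lemma~\ref{le-generic} holds. By Lemmas~\ref{le-positive}--\ref{le-generic}
and Proposition~\ref{pr-rigid}, we have $\ker A^*=\ker N$, and this space
contains a strictly positive vector. So the profile graph is WR and has
deficiency 0.

The other direction is the usual argument~\cite{Ke,HMSS,HWX}. Write
$i(t)=[g_t]$ and $o(t)=[g_t^+]$. There is $a_t>0$ such that $g_t=a_t\,i(t)$
and $g_t^+=a_t\,o(t)$. Given $\kappa$, consider the Markov process on the
profile graph which crosses the arc $t$ at rate $\kappa_ta_t$. By weak
reversibility, it has a strictly positive invariant measure $v$. Since $N$ and
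$A^*$ have the same row space, there is $\beta$ such that
$\beta\cdot N_t=\log v_{o(t)}-\log v_{i(t)}$ for all $t$. Then
\[
B(\beta)\kappa=\sum_t\kappa_ta_tv_{i(t)}
\Bigl(\frac{i(t)}{v_{i(t)}}-\frac{o(t)}{v_{o(t)}}\Bigr)=0,
\]
because the coefficient of each $f/v_f$ is the net flow of $v$ out of the node
$f$.
\end{proof}

\begin{mycor}\label{co-shape}
Assume that every rate vector has a product form for the admissible pair
$(\lambda,h)$. Then the saturation is WR and has deficiency 0. Moreover, there
are constants $a_t>0$ and, for each connected component $\Gamma$ of the
profile graph, a function $\Psi_\Gamma$ such that
\[
\lambda_t(M)=a_t\,\Psi_\Gamma(M-\bar I(t))/h(M)
\qquad\text{for all arcs $t$ of $\Gamma$ and all }M\in E_t .
\]
\end{mycor}

\begin{proof}
The reaction graph of the saturation is obtained from the profile graph by
merging the nodes which have the same position. So its node-arc incidence
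matrix $\bar A$ satisfies
$\ker N=\ker A^*\subset\ker\bar A\subset\ker N$, and these spaces contain a
strictly positive vector. Next, the function $f(\,\cdot+y(f))$ is the same for
the two ends $f$ of any arc. Take for $\Psi_\Gamma$ its common value on
$\Gamma$.
\end{proof}

\begin{mythm}\label{th-constant}
Consider a Petri net with constant rates. Every rate vector has a product form
if and only if the saturation is WR and has deficiency 0. When this fails, the
rate vectors for which some stationary distribution is proportional to $u^M$,
with $u\in(0,\infty)^{\cP}$, form a set of measure zero.
\end{mythm}

\begin{proof}
Assume that the saturation is WR. By Lemma~\ref{le-wr} applied to the
saturation, each node $f$ of the profile graph is the indicator function of
$\{M\in\cR:M\geq y(f)\}$. So the profile graph is isomorphic to the reaction
graph of the saturation. All the claims now follow from Theorem~\ref{th-main}
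and Corollary~\ref{co-shape}.
\end{proof}

The criterion is effective, even for unbounded nets. Indeed, whether $E_t$ is
non-empty, and whether it contains a marking with $M_p=k$, are questions which
reduce to Petri net reachability. That problem is decidable~\cite{Ma}, so
$\bar I(t)$ can be computed.

\subsection{A detailed example}\label{ss-example}

Take constant rates and the Petri graph of~\cite[Section 2.7]{MN}:
\[
t_1:\ p_1\to p_2+p_4,\qquad t_2:\ p_2\to p_3,\qquad t_3:\ p_3+p_4\to p_1 .
\]
It is not WR, and its deficiency is 1.

Start from $M_0=(k,0,0,0)$ with $k\geq1$. Then $M_4=M_2+M_3$ on $\cR$, and
saturation adds a self-loop between $t_2$ and $p_4$. The reaction graph becomes
the circuit $p_1\to p_2+p_4\to p_3+p_4\to p_1$, which has deficiency 0. Every
rate vector has a product form.

Start instead from $M_0=(1,1,0,0)$. Then
\[
E_{t_1}=\{1100,1010\},\quad E_{t_2}=\{1100,0111,0201\},\quad
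E_{t_3}=\{0111,0021\},
\]
so the net is its own saturation and the criterion fails. This can be checked
by hand. The balance equations at $1100$, $0201$ and $0021$ are
\begin{gather*}
(\kappa_1+\kappa_2)\pi(1100)=\kappa_3\pi(0111),\\
\kappa_2\pi(0201)=\kappa_1\pi(1100),\qquad
\kappa_3\pi(0021)=\kappa_2\pi(0111).
\end{gather*}
They give $\pi(0111)^2/(\pi(0201)\pi(0021))=1+\kappa_2/\kappa_1$, whereas this
ratio equals 1 for $u^M$. (A measure of the form $u^M$ is proposed for this
marking in the arXiv version of~\cite{MN}. It does not satisfy the first of the
three equations.)

On the other hand, \emph{every} strictly positive function on these five
markings can be written as $\prod_pf_p(M_p)$. So the results of this section
become false if the local factors are allowed to depend arbitrarily on
$\kappa$. We return to arbitrary factors in Section~\ref{ss-factors}.

\section{Free-choice nets with a product form}

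\subsection{State machines and Jackson networks}

\begin{mydef}[Free-choice net, generalized state machine]
A Petri net is \emph{free-choice} if any two input bags are equal or have
disjoint supports. It is \emph{non-weighted} if all its bags lie in
$\{0,1\}^{\cP}$. It is a \emph{generalized state machine (GSM)} if
$|I(t)|\leq1$ and $|O(t)|\leq1$ for all $t$.
\end{mydef}

Free-choice nets with weights are also known as equal conflict
nets~\cite{TS}. With constant rates, the marking process of a WR GSM is the
queue-length process of a Jackson network, possibly with several open or closed
components~\cite[Section 3.2]{MN}. We say that a net is \emph{of Jackson type}
if its marking graph is isomorphic to that of a WR GSM with the same
transitions, by an isomorphism which preserves the labels.

\begin{mythm}\label{th-fc}
For a free-choice net, weighted or not, bounded or not, the following are
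equivalent:
\begin{enumerate}
\item[(i)] with constant rates, every rate vector has a product form;
\item[(ii)] for some admissible pair $(\lambda,h)$, every rate vector has a
product form;
\item[(iii)] the saturation is WR;
\item[(iv)] the net is of Jackson type.
\end{enumerate}
When they fail, for each admissible pair, the rate vectors having a product
form with finite flow form a set of measure zero.
\end{mythm}

The saturation of a free-choice net need not be free-choice, as
Section~\ref{ss-example} shows. So the results of~\cite{MN} cannot be applied
to it, and the queues must be found in another way.

\subsection{Stations and queue lengths}

In the next two lemmas, the net is free-choice and its saturation is WR. Call
the sets $E_t$ \emph{stations}. By Lemma~\ref{le-wr}, the marking graph is
strongly connected and each $E_t^+$ is a station. It differs from $E_t$,
because the two infima differ by $N_t$. The map $E\mapsto\inf E$ identifies the
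\emph{station graph}, with arcs $t:E_t\to E_t^+$, with the reaction graph of
the saturation. Let $\bar A$ be its node-arc incidence matrix. The set $\cR$
may itself be a station; it then plays the role of the outside world.

Transitions with different stations have input bags with disjoint supports, so
neither can disable the other. Thus, for each station $E$,
\begin{equation}\label{eq-persist}
E\neq E_s,\quad M\in E\cap E_s\quad\Longrightarrow\quad M+N_s\in E .
\end{equation}
For each station $E$, choose a transition $t_E$ with $E_{t_E}=E$. Let
$n_E(M)\in\N\cup\{\infty\}$ be the number of times that $t_E$ can fire in a row
from $M\in\cR$. Note that $n_E(M)\geq1$ iff $M\in E$.

\begin{mylem}\label{le-queue}
For each station $E\neq\cR$, the function $n_E$ is finite, and
\[
n_E(M+N_s)=n_E(M)+\bar A_{E,s}\qquad\text{for all }s\in\cT,\ M\in E_s .
\]
The net is of Jackson type.
\end{mylem}

\begin{proof}
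We first prove the inequality $\geq$. Write $t=t_E$, take an integer
$k\leq n_E(M)$, and set $M^j=M+jN_t$. So $M^j\in E$ for $0\leq j<k$.

Assume that $E_s\neq E$. By \eqref{eq-persist} and induction, $M^j\in E_s$ for
$0\leq j\leq k$. By \eqref{eq-persist} again, $M^j+N_s\in E$ for $j<k$, so that
$n_E(M+N_s)\geq k$. If moreover $E_s^+=E$, then also $M^k+N_s\in E$, and
$n_E(M+N_s)\geq k+1$.

Assume that $E_s=E$. For $1\leq j<k$, the marking $M^j$ lies in $E_s$ and in
the station $E_t^+\neq E_s$. By \eqref{eq-persist}, $M^j+N_s\in E_t^+$, which
means that $M^{j-1}+N_s\in E$. So $n_E(M+N_s)\geq k-1$. The inequality is
proved.

If $n_E$ were infinite at one marking, it would be infinite everywhere by
strong connectivity, and we would have $E=\cR$. So $n_E$ is finite. Now
complete $s$ into a circuit of the station graph. This circuit can be fired
from $M$, and it returns to $M$. Along it, the increments of $n_E$ sum to 0,
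and so do their lower bounds. Hence each inequality is an equality.

Consider the GSM whose places are the stations other than $\cR$, and in which
$s$ moves a token from $E_s$ to $E_s^+$, the station $\cR$ being read as the
empty bag. Its reaction graph is the station graph, so it is WR. The map
$n=(n_E)_{E\neq\cR}$ preserves the set of enabled transitions and commutes with
firing. So it maps $\cR$ onto the set of markings of the GSM reachable from
$n(M_0)$. It is injective, because
\[
M-\sum_{E\neq\cR}n_E(M)\,(\inf E-\inf\cR)
\]
is unchanged by firing, and is therefore constant on $\cR$.
\end{proof}

\begin{mylem}\label{le-def0}
The saturation has deficiency 0.
\end{mylem}

\begin{proof}
Let the station graph have $m$ nodes and $\ell$ connected components. We must
show that $\rank N\geq m-\ell$. Take a strictly positive
$\phi\in\ker\bar A\subset\ker N$. For a station $E\neq\cR$, let $w_E$ be the
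indicator vector of $\supp I(t_E)$, and set $w_{\cR}=0$. Define a matrix
indexed by the stations:
\[
L_{E,F}=\sum_{s:E_s=F}\phi_s\,w_E\cdot N_s .
\]
It factors through $N$, so $\rank L\leq\rank N$. Its rows sum to 0. If
$E_s\neq E$, then $w_E\cdot N_s\geq0$ by the free-choice property. So $L$ is the
generator of a finite Markov chain, and $\dim\ker L$ is the number of closed
classes of this chain.

Let $s:F\to E$ be an arc of the station graph with $E\neq\cR$. From a marking
of $F$, fire $t_E$ as long as possible. By Lemma~\ref{le-queue} and
\eqref{eq-persist}, we end in $F\setminus E$. Firing $s$ then enables $t_E$, so
$w_E\cdot N_s>0$ and $L_{E,F}>0$. Thus a closed class which contains a station
$E\neq\cR$ contains all its predecessors. Suppose that a closed class meets a
component $\Gamma$ of the station graph. Since $\Gamma$ is strongly connected,
the class contains all of $\Gamma$ if $\cR\notin\Gamma$, and it contains $\cR$
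otherwise. So each component meets at most one closed class, and
$\dim\ker L\leq\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-fc}]
Clearly (i) implies (ii), and (ii) implies (iii) by Corollary~\ref{co-shape}.
Next, (iii) implies (i) by Lemma~\ref{le-def0} and Theorem~\ref{th-constant},
and it implies (iv) by Lemma~\ref{le-queue}.

Assume (iv), and let $t$ follow $s$ on a circuit of the reaction graph of the
GSM. By Lemma~\ref{le-wr}, in the marking graph of the GSM, the targets of the
arcs labelled $s$ are exactly the sources of the arcs labelled $t$. Through the
isomorphism, $E_s^+=E_t$, hence $\bar O(s)=\bar I(t)$. So every transition lies
on a circuit of the reaction graph of the saturation, which is (iii). The last
claim follows from Theorem~\ref{th-main}.
\end{proof}

\subsection{Live and bounded nets}

From now on, the rates are constant and the nets are non-weighted, so bags are
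viewed as sets of places. A place is \emph{idle} if its row in $N$ is zero. Idle
places can be deleted from a net without changing its marking graph, up to
isomorphism. A \emph{trap} is a non-empty set $Q$ of places such that
$I(t)\cap Q\neq\emptyset$ implies $O(t)\cap Q\neq\emptyset$. Call a marking
\emph{cyclic} if, taken as initial marking, it gives a live net with a strongly
connected marking graph.

Consider a non-weighted free-choice Petri graph without idle places which is
live and bounded for some initial marking. We use three classical facts, see
\cite{BDE,DE93} and \cite[Chapters 2, 5, 8 and 9]{DE}. They are stated there
for connected graphs, and apply to each connected component.
\begin{itemize}
\item[(F1)] The space $\ker N$ contains a strictly positive vector. Each place
belongs to an \emph{S-component}. This is a set $S$ of places such that
$|I(t)\cap S|=|O(t)\cap S|\leq1$ for all $t$, and on which the transitions
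induce a strongly connected graph.
\item[(F2)] A marking is cyclic iff it has a token in every trap. This can be
tested in polynomial time.
\item[(F3)] Reachability from a cyclic marking can be decided in polynomial
time.
\end{itemize}
By (F1), each place is increased by some transition and decreased by another.
No input bag is empty, by boundedness. So the input bags partition $\cP$; we
call them \emph{clusters}. For a cluster $C$, set $m_C(M)=\min_{p\in C}M_p$. The
map $m=(m_C)_C$ is the one used in~\cite{MN} to reduce a WR free-choice net to
a state machine. It turns out to detect all the nets of Jackson type.

\begin{myprop}\label{pr-min}
A non-weighted, live and bounded free-choice net without idle places is of
Jackson type if and only if $M_0$ is cyclic and, for each $t$, there is a
cluster $\rho(t)\neq I(t)$ such that
\begin{equation}\label{eq-min}
m(M+N_t)-m(M)=\one_{\rho(t)}-\one_{I(t)}\qquad\text{for all }M\in E_t .
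\end{equation}
In that case, $\sum_Cm_C$ is constant on $\cR$.
\end{myprop}

\begin{proof}
Let the net be of Jackson type. Then $M_0$ is cyclic, Lemma~\ref{le-queue}
applies, and $\cR$ is not a station since it is finite. Let $C$ be a cluster
and $E$ the corresponding station. By Lemma~\ref{le-queue}, each transition with
input bag $C$ can fire exactly $n_E(M)$ times in a row from $M$. This number is
at least $m_C(M)$. It is at most $M_p$ for each $p\in C$, as we see by choosing
a transition which decreases $p$. So $m_C=n_E$. Distinct clusters have distinct
stations, since a transition with input bag $C$ lowers $m_C$ and no other
coordinate of $m$. Now \eqref{eq-min} is Lemma~\ref{le-queue}.

Conversely, by \eqref{eq-min}, $m$ maps the marking graph onto that of the GSM
with transitions $I(t)\to\rho(t)$, and it preserves the set of enabled
transitions. If $m(M)=m(M')$, then a firing sequence from $M$ to $M'$ can be
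repeated forever, so $M=M'$ by boundedness. The GSM is WR, because some closed
walk of its marking graph uses every transition.
\end{proof}

\begin{myeg}
The null set in Theorem~\ref{th-fc} can be non-empty. Take the transitions
$t_i:a_i+b_{i+1}\to b_i+a_{i+1}$ for $i\in\Z/4\Z$, and
$M_0=a_1+a_2+b_3+b_4$. This live and bounded free-choice net is the totally
asymmetric exclusion process on a ring. For equal rates, the uniform
distribution is stationary~\cite{Sp}, and this is a product form with $u_p=1$.
But firing $t_2$ raises $\sum_Cm_C$ from 1 to 2, so the net is not of Jackson
type.
\end{myeg}

\subsection{Arbitrary local factors}\label{ss-factors}

So far, the initial marking was fixed and the rates varied. We now do the
opposite, and we put no restriction on the shape of the factors. As
in~\cite{PH}, the factors must not depend on the initial marking.

\begin{mythm}\label{th-factors}
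Consider a non-weighted free-choice Petri graph without idle places which is
live and bounded for some initial marking. Fix one vector $\kappa$ of constant
rates. The graph is WR if and only if there are functions
$f_p:\N\to(0,\infty)$ such that, for every cyclic initial marking, the
stationary distribution is proportional to $\pi(M)=\prod_pf_p(M_p)$.
\end{mythm}

\begin{proof}
In the WR case, the factors $f_p(k)=u_p^k$ are given by \cite[Theorem 3.2]{MN}.
Conversely, assume that the $f_p$ exist. Call $M$ \emph{regular} if $M$ and all
its predecessors $M-N_t$, for $M\geq O(t)$, are cyclic. These predecessors are
then reachable from $M$, so
\begin{equation}\label{eq-regular}
\sum_{t:M\geq I(t)}\kappa_t=\sum_{t:M\geq O(t)}\kappa_t\,\frac{\pi(M-N_t)}{\pi(M)} .
\end{equation}

\emph{The factors are geometric.} Let $p$ be a place and $S$ an S-component
containing it. Let $M$ have $k\geq1$ tokens in $p$, none in the rest of $S$, and
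two in each other place. In $M$ and in its predecessors, the empty places form a
proper subset of $S$. Such a subset contains no trap, so $M$ is regular by (F2).
The two sets of transitions in \eqref{eq-regular} do not depend on $k$. A
transition which decreases $p$ has an output in $S\setminus\{p\}$, so it is
absent from the right-hand side. Those which increase $p$ are present. So
\eqref{eq-regular} reads $a\,f_p(k-1)/f_p(k)=b$, where $a>0$ and $b$ do not
depend on $k$. Hence $\pi(M)$ is proportional to $u^M$ for some $u$. Set
$z_t=\kappa_tu^{-N_t}>0$.

Let $Q$ be a set of places containing no trap. The marking equal to 0 on $Q$ and
to 2 elsewhere is regular, so
$\sum_{t:I(t)\cap Q=\emptyset}\kappa_t=\sum_{t:O(t)\cap Q=\emptyset}z_t$. The
same holds for all subsets of $Q$, and inclusion-exclusion yields
\begin{equation}\label{eq-ie}
\sum_{t:Q\subset I(t)}\kappa_t=\sum_{t:Q\subset O(t)}z_t .
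\end{equation}

\emph{Each output bag lies in one cluster.} Let $p$ and $q$ belong to different
clusters. No singleton is a trap, since each place is decreased by some
transition. If $\{p,q\}$ is not a trap, then \eqref{eq-ie} shows that no output
bag contains it. If it is a trap, then $N_{p,t}+N_{q,t}\geq0$ for all $t$, with
strict inequality when $\{p,q\}\subset O(t)$. The strictly positive vector of
(F1) excludes strict inequality.

\emph{Each output bag is a cluster.} The S-components cover $\cP$ and conserve
tokens, so each transition $t$ increases some place, necessarily outside $I(t)$.
Thus $O(t)$ is a non-empty subset of a cluster other than $I(t)$. In particular,
no cluster $C$ contains a trap. For $p\in C$, apply \eqref{eq-ie} to $Q=\{p\}$
and to $Q=C$. The left-hand sides agree, so every output bag containing $p$
contains $C$.

The bags are therefore non-empty and pairwise disjoint, hence linearly
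independent. So $\ker A=\ker N$ for the reaction graph, which is WR by (F1).
\end{proof}

\subsection{Algorithmic complexity}

Weak reversibility and deficiency zero can be tested in polynomial
time~\cite{MN}. Unless $\mathrm P=\mathrm{NP}$, the exact criterion cannot.

\begin{mythm}\label{th-conp}
Given a non-weighted, live and bounded free-choice net with constant rates, it
is coNP-complete to decide whether every rate vector has a product form.
\end{mythm}

\begin{proof}
Delete the idle places, and use Theorem~\ref{th-fc} and
Proposition~\ref{pr-min}. By (F2), we can test whether $M_0$ is cyclic. If it
is, a failure of \eqref{eq-min} is witnessed by a transition and at most two
reachable markings. Their entries are at most $|M_0|$ by (F1), and their
reachability is checked by (F3). So the problem is in coNP.

For hardness, we use the NP-complete vertex cover problem~\cite{Ka}. Let $G$ be
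a graph with at least one edge, and let $K\geq1$. After adding a disjoint edge
and increasing $K$ by one, we may assume that no vertex lies on all the edges.
Take a place $a_v$ for each vertex $v$, a place $p_e$ for each edge $e$, and the
transitions
\[
t_v:\ \sum_ep_e\ \longrightarrow\ a_v+\sum_{e\ni v}p_e\,,\qquad
s_v:\ a_v\ \longrightarrow\ \sum_{e\not\ni v}p_e\,.
\]
Let $M_0$ put $K$ tokens in each $p_e$ and none elsewhere. The net is
free-choice, with clusters $H=\{p_e\}_e$ and $\{a_v\}$, and it has no idle
places. On $\cR$ we have $M_{p_e}=K-\sum_{v\notin e}M_{a_v}$, so the net is
bounded. Emptying the places $a_v$ by the transitions $s_v$ always leads back to
$M_0$, where each sequence $t_vs_v$ can fire. So $M_0$ is cyclic. With
$k(M)=\sum_vM_{a_v}$, we have
\begin{equation}\label{eq-cover}
m_H(M)=K-k(M)+\min_e\sum_{v\in e}M_{a_v} .
\end{equation}

Assume that $G$ has no vertex cover of size at most $K$. Then the minimum in
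\eqref{eq-cover} vanishes whenever $k(M)\leq K$. By induction, $k(M)\leq K$ and
$m_H(M)=K-k(M)$ on $\cR$. So \eqref{eq-min} holds with $\rho(t_v)=\{a_v\}$ and
$\rho(s_v)=H$.

Assume now that $W$ is a vertex cover with $|W|\leq K$. The transitions $t_v$,
$v\in W$, can be fired in turn from $M_0$. By \eqref{eq-cover}, this takes
$\sum_Cm_C$ from $K$ to at least $K+1$. So the net is not of Jackson type.
\end{proof}

These nets are not WR, because $O(t_v)$ is not an input bag when $v$ lies on an
edge. For a fixed $G$, they have a product form for all rates exactly when $K$
is smaller than the vertex cover number of $G$. So a free-choice Petri graph can
keep a product form up to any prescribed number of customers, and lose it beyond
that number.

\end{document}
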